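# Hardness of Approximating Maximum Flow Time on Related and Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Robotic Process Automation (RPA), all jobs often share one service level: each must finish within $\Delta$ time units of its release. The least feasible $\Delta$ is the optimal maximum flow time $F_{\max}$. We study this objective when the number of machines is part of the input.

On related machines, we show that approximating $F_{\max}$ within $3/2-\varepsilon$ is NP-hard, even with two job sizes and almost equal speeds. Thus, unlike the makespan, it has no polynomial-time approximation scheme (PTAS) unless P = NP. For identical jobs on related machines, approximation within $7/6-\varepsilon$ is XNLP-hard parameterized by the number $\tau$ of distinct speeds, which excludes a PTAS unless FPT = W[1]. On identical machines with integer data and two processing times, deciding $F_{\max}\le\Delta$ is strongly NP-hard and XNLP-complete parameterized by $\Delta$, which excludes an efficient PTAS unless FPT = W[1].

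For the last two problems we give, respectively, an $n^{O(\tau/\varepsilon)}$-time approximation scheme and an $n^{O(\Delta)}$-time exact algorithm. Under the Exponential Time Hypothesis, the linear dependence of the exponents on $\tau$ and $\Delta$ is optimal.

**Keywords:** Scheduling, Maximum Flow Time, Robotic Process Automation, Inapproximability, Parameterized Complexity

## 1. Introduction

In Robotic Process Automation, software robots take work items from queues and process them. A service level agreement (SLA) requires an item released at time $r_j$ to be finished by $d_j=r_j+\Delta$. Dvořák, Novák, Šůcha, Knop and Hanen (2026) identified the features that set these systems apart from general scheduling. There are few queues, the items of a queue often have the same processing time, and $\Delta$ is often common to all items.

They analyze a single machine. Most variants turn out to be hard, but a single window length gives a polynomial-time algorithm, even with precedence constraints consistent with the windows. For several robots, they recommend exploiting the common SLA and equal processing times.

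We ask how much these features help when there are many robots. Without precedence constraints, the tightest SLA that a set of robots can meet is the optimum of the *maximum flow time*
$$F_{\max}=\max_j\,(C_j-r_j),$$
where $C_j$ is the completion time of job $j$. In the three-field notation, the problems are $P|r_j|F_{\max}$ for identical machines and $Q|r_j|F_{\max}$ for *related* machines, which differ in speed.

When all release times are zero, $F_{\max}$ is the makespan, and both problems have efficient approximation schemes. These schemes begin by rounding the input. With release times, a small relative error in sizes or speeds can accumulate over a long busy period. We show that this is more than a weakness of the rounding method: arbitrarily small relative differences in speed make the problem hard to approximate within a constant factor.

## 2. Related work

### Robotic process automation

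Séguin et al. (2021) use integer programming to minimize the number of robots. Dvořák et al. (2026) began the parameterized study of RPA scheduling. They prove that the single-machine problem is XNLP-hard in the number of precedence chains, with two processing times and two window lengths. We follow them in reducing from Shuffle Product. Our instances have no precedence constraints and only one window length, so the words must be stored differently.

### Scheduling

The makespan has a PTAS on related machines (Hochbaum and Shmoys, 1988). It has an efficient PTAS both on identical machines (Alon et al., 1998) and on related machines (Jansen, 2010).

For maximum flow time, first-in first-out (FIFO) is optimal on one machine and is a $(3-2/m)$-approximation on $m$ identical machines (Bender et al., 1998). For a fixed number of machines there is a fully polynomial approximation scheme (Mastrolilli, 2004). Bansal and Cloostermans (2016) obtain ratio $13.5$ on related machines, and Bansal and Kulkarni (2015) obtain $O(\log n)$ on unrelated machines. Liu and Reis (2025) obtain ratio $3$ for identical machines with closing times.

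Bansal, Rohwedder and Svensson (2022) explain the accumulation of errors by repeating a makespan instance many times, and we use repetition in the same spirit. They list $3/2$ as the best hardness bound for unrelated machines. That bound comes from the makespan (Lenstra et al., 1990), so it does not transfer to related machines. They also note that a PTAS for identical machines could exist. We know of no earlier constant inapproximability bound for related machines.

Equal-length jobs with time windows can be scheduled on identical machines in polynomial time (Simons, 1983). Two non-unit lengths are NP-hard on one machine (Elffers and de Weerdt, 2014), by a reduction that uses deeply nested windows. For identical jobs on related machines, the makespan can be minimized in polynomial time even with release times (Dessouky et al., 1990).

### Parameterized complexity

The makespan on identical machines is fixed-parameter tractable in the largest processing time (Mnich and Wiese, 2015). Scheduling with time windows is fixed-parameter tractable in the number of machines plus the slack (van Bevern et al., 2017).

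Our intermediate problem is a restricted form of interval scheduling on hierarchical machines; see Kolen et al. (2007). Viewing the reassignment of machines as a permutation of tokens goes back to Garey et al. (1980). Counter machines were used for XNLP-hardness by Bodlaender et al. (2024), and integer multicommodity flows were studied in this context by Bodlaender et al. (2023). What we need beyond this work is a simulation with a *constant* number of token pools, since that number determines the approximation gap.

## 3. Contribution and outline

We prove three hardness results. The number of machines is part of the input, and $\varepsilon>0$ is an arbitrarily small constant.

1. On related machines with two job sizes, approximating $F_{\max}$ within $3/2-\varepsilon$ is NP-hard (Theorem 3). This equals the bound above for unrelated machines, although our speeds differ by a factor of at most $1+\varepsilon$.
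2. On related machines with identical jobs, approximation within $7/6-\varepsilon$ is XNLP-hard in the number $\tau$ of distinct speeds (Theorem 9). So even one uniform queue admits no PTAS unless FPT = W[1].
3. On identical machines with integer data and two processing times, deciding $F_{\max}\le\Delta$ is strongly NP-hard and XNLP-complete in $\Delta$ (Theorems 11 and 13). There is no efficient PTAS unless FPT = W[1] (Corollary 12).

The reductions share one mechanism. Suppose that all machines are busy with jobs of about the same length. Machines that finish their jobs at clearly different points of the cycle cannot exchange work without making a job wait. The partition of the machines by phase is therefore a memory. On related machines, even an approximate schedule must respect this memory, and long runs of jobs can read it by amplifying small differences in speed.

**Table 1.** Known results (top) and the results of this paper (bottom).

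| Problem | Parameter | Result | Reference |
|---|---|---|---|
| $Q\Vert C_{\max}$ | – | efficient PTAS | Jansen (2010) |
| $P\vert r_j,d_j,p_j=p\vert *$ | – | polynomial | Simons (1983) |
| $Q\vert r_j\vert F_{\max}$ | – | ratio $13.5$ | Bansal and Cloostermans (2016) |
| $Q\vert r_j,p_j\in\{p,q\}\vert F_{\max}$ | – | ratio $3/2-\varepsilon$ is NP-hard | Theorem 3 |
| $Q\vert r_j,p_j=1\vert F_{\max}$ | $\tau$ | ratio $7/6-\varepsilon$ is XNLP-hard | Theorem 9 |
| $Q\vert r_j,p_j=1\vert F_{\max}$ | $\tau$ | ratio $1+\varepsilon$ in time $n^{O(\tau/\varepsilon)}$ | Theorem 14 |
| $P\vert r_j,p_j\in\{p,5p\}\vert F_{\max}\le\Delta$ | $\Delta$ | XNLP-complete | Theorems 11, 13 |

Section 4 fixes notation. Section 5 contains the reductions and Section 6 the algorithms. Section 7 discusses the consequences for RPA, and Section 8 lists open questions.

## 4. Preliminaries

### General notation

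For integers $a,b$, the set $\{a,\dots,b\}$ is written $[a,b]$, and $[b]=[1,b]$.

### Parameterized complexity

The class XNLP consists of the problems that can be solved nondeterministically in time $f(k)|x|^{O(1)}$ and space $f(k)\log|x|$, where $x$ is the input and $k$ the parameter. Here and below, $f$ denotes a computable function. A *pl-reduction* uses $O(f(k)+\log|x|)$ work space and outputs a parameter of at most $f(k)$. A problem that is XNLP-hard under pl-reductions is W[$t$]-hard for every $t$ (Bodlaender et al., 2024). ETH stands for the Exponential Time Hypothesis.

Approximation within $\alpha$ is called hard if it is hard to distinguish, given $\Delta$, an optimum of at most $\Delta$ from an optimum above $\alpha\Delta$. An *efficient* PTAS achieves ratio $1+\varepsilon$ in time $f(1/\varepsilon)|x|^{O(1)}$.

### Scheduling

There are $n$ jobs and $m$ machines. Job $j$ has a release time $r_j\ge0$ and a size $p_j>0$. On a machine of speed $s$ it runs without interruption for $p_j/s$ time units. All data are rational. On identical machines, the speeds are $1$ and all data are integers. Running times omit factors polynomial in the input length.

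We repeatedly use the following standard fact.

**Observation 1.** *Let jobs $1,\dots,c$, numbered in release order, be assigned to one machine of speed $s$. FIFO minimizes their maximum flow time, and the minimum equals*
$$\max_{a\le b}\left(\frac{p_a+\dots+p_b}{s}-(r_b-r_a)\right).$$
*In particular, if jobs of total duration $W$ share a machine and their release times differ by at most $\lambda$, then $F_{\max}\ge W-\lambda$.*

*Proof.* In any schedule, jobs $a,\dots,b$ run between $r_a$ and $r_b+F_{\max}$. FIFO completes job $b$ at time $\max_{a\le b}\bigl(r_a+(p_a+\dots+p_b)/s\bigr)$. ∎

The lower bound also holds with preemption. Our results therefore remain valid if preemption without migration is allowed.

## 5. Hardness results

### 5.1. Related machines with two job sizes

We reduce from the following problem, which is NP-hard even in unary encoding (Garey and Johnson, 1979).

> **3-Partition**
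>
> *Input:* Integers $B$ and $a_1,\dots,a_{3k}\in[B-1]$ with $\sum_i a_i=kB$.
>
> *Output:* Can the numbers be partitioned into $k$ triples, each of sum $B$?

The numbers become machines. We force the machines into two groups that work half a time unit apart. Three machines at a time change groups, and after each change we measure the total speed of both groups.

**Construction 1.** Fix an integer $\kappa\ge5$, and let $N=\kappa B$ and $L=k(3N+B)$. For each $i\in[3k]$, create a machine of speed $s_i=N+a_i$. A *bundle* consists of one job of size $N+B$ and two jobs of size $N$.

There are rounds $t\in[0,(k+1)L-1]$. Round $t$ belongs to *stage* $h=\lfloor t/L\rfloor$. In this round we release an *early batch* of $k-h$ bundles at time $t$, and a *late batch* of $h$ bundles at time $t+1/2$.

**Lemma 2.** *If the 3-Partition instance is a yes-instance, then the optimum of Construction 1 is at most $1+3/\kappa$. Otherwise it is at least $3/2-2/\kappa$.*

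*Proof.* Suppose that the triples exist, and number them $1,\dots,k$. Triple $g$ receives one bundle in every round: an early one in stages $h<g$, and a late one in stages $h\ge g$. This distributes all bundles.

Let the *surplus* of machine $i$ after $t$ rounds be the total size it has received minus $ts_i$. The size of a bundle equals the total speed of a triple, so the surpluses in a triple sum to zero. In each round, give the large job to a machine of the triple with nonpositive surplus, and give one small job to each of the other two.

A large job raises a surplus by less than $B$, and a small job lowers it. Hence every surplus is always at most $B$, and consequently at least $-2B$. The jobs of machine $i$ from any $c$ consecutive rounds thus have total size at most $cs_i+3B$. Their release times span at least $c-1$. Observation 1 gives
$$F_{\max}\le 1+3B/N=1+3/\kappa.$$

Conversely, consider a schedule with $F_{\max}<3/2-2/\kappa$. Every job takes at least $N/(N+B)\ge1-1/\kappa$ time. By Observation 1, two jobs released at most $1/2$ apart use different machines.

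Let $E_t$ be the set of machines used by the early batch of round $t$. A round has $3k$ jobs, so its late batch uses exactly the machines outside $E_t$. The next early batch must avoid those machines, which gives $E_{t+1}\subseteq E_t$. Within stage $h$, all sets $E_t$ have size $3(k-h)$, so they equal one set $A_h$. Thus
$$[3k]=A_0\supseteq A_1\supseteq\dots\supseteq A_k=\emptyset.$$

Let $V=(k-h)(3N+B)$, and note that $V\le L$. The early batches of stage $h$ have total size $LV$. The machines of $A_h$ process them within an interval of length $L-1+F_{\max}<L+1$. The total speed of $A_h$ is therefore at least $LV/(L+1)>V-1$. Being an integer, it is at least $V$.

The same argument for the late batches shows that the other machines have total speed at least $h(3N+B)$. All speeds sum to $k(3N+B)$, so both bounds are equalities. Hence each set $A_{h-1}\setminus A_h$ consists of three machines of total speed $3N+B$. These sets form the required triples. ∎

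**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, approximating $Q|r_j,p_j\in\{p,q\}|F_{\max}$ within $3/2-\varepsilon$ is NP-hard, where $p$ and $q$ are part of the input. This holds even if the two sizes, and any two speeds, differ by a factor of at most $1+\varepsilon$.*

*Proof.* Use Construction 1 with $\kappa=\lceil7/\varepsilon\rceil$. It has $3k(k+1)L$ jobs, which is polynomial in the unary input. Sizes and speeds lie between $N$ and $(1+1/\kappa)N$. By Lemma 2, the gap is
$$\frac{3/2-2/\kappa}{1+3/\kappa}>\frac32-\frac7\kappa\ge\frac32-\varepsilon.\qquad∎$$

### 5.2. Five pools simulate any number of counters

The remaining reductions use five groups of machines. We first describe the groups abstractly.

> **Pool Program**
>
> *Input:* An explicitly listed set $X$ of $m$ tokens, each with a *rank* in $[0,w]$, and a sequence of instructions acting on five *pools* numbered modulo 5. Initially all tokens are in pool $0$. There are two kinds of instructions:
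>
> - $\mathrm{move}(a,c)$ sends $c$ freely chosen tokens from pool $a$ to pool $a+1$;
> - $\mathrm{test}(a,\theta)$, with $\theta\in[0,w]$, succeeds if every token in pool $a$ has rank at least $\theta$.
>
> *Output:* Can the moved tokens be chosen so that all tests succeed?

The sizes of the pools do not depend on the choices, and we require that no move asks for more tokens than are present. An *execution* fixes the choices for all moves. It is *accepting* if all tests succeed.

We reduce from the following problem.

> **Shuffle Product**
>
> *Input:* Words $u_1,\dots,u_\ell,v$.
>
> *Output:* Can $v$ be partitioned into $\ell$ subsequences that spell $u_1,\dots,u_\ell$?

**Proposition 4.** *Shuffle Product is NP-hard (Warmuth and Haussler, 1984) and XNLP-hard parameterized by $\ell$ (Bodlaender and Mallem, 2026). Under ETH, it has no $f(\ell)|v|^{o(\ell)}$-time algorithm.*

As Dvořák et al. (2026) observe, the last statement follows from the reduction of van Bevern et al. (2016) and the lower bound for Dominating Set of Chen et al. (2006).

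We may assume that all words are nonempty and that $\sum_i|u_i|=|v|$. Write $K=|v|$.

A *counter program* has $k$ counters with values in $[0,K]$, whose initial values are chosen freely. It is a sequence of instructions of two kinds. A *guess* gives one counter a freely chosen value. A *check* requires the sum of one, two or three distinct counters to equal a given number in $[0,K]$. The program accepts if some choices pass all checks.

**Lemma 5.** *From a Shuffle Product instance, one can compute in logarithmic space an equivalent counter program with $k=\ell+3$ counters and $O(K^3)$ instructions.*

*Proof.* Counter $x_i$ stores how many letters of $u_i$ have been used, and counter $g$ stores the total number of used letters. The program begins by checking that these counters are zero. There are two auxiliary counters, $y$ and $z$. For any other counter $x$, define:

- $\mathrm{add}(x)$: guess $y$; check $x+z+y=K$; guess $x$; check $x+y=K$.
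- $\mathrm{sub}(x)$: guess $y$; check $x+y=K$; guess $x$; check $x+z+y=K$.

These replace $x$ by $x+z$ and by $x-z$, respectively. Each can be passed exactly when its result lies in $[0,K]$.

For $t=1,\dots,K$, the program runs through all pairs $(i,a)$ with $u_i[a]=v[t]$. For each pair, it guesses $z$ and then executes:

1. $\mathrm{sub}(x_i)$, repeated $a-1$ times;
2. $\mathrm{add}(x_i)$, repeated $K$ times;
3. $\mathrm{sub}(x_i)$, repeated $K-a$ times;
4. $\mathrm{add}(g)$.

After the last pair for $t$, it checks $g=t$.

If $z=0$, then $x_i$ and $g$ do not change. If $z\ge1$, the $K$ consecutive additions can be passed only if $z=1$ and they start from zero. So this choice requires $x_i=a-1$, sets $x_i=a$, and increases $g$ by one.

The check $g=t$ forces exactly one such choice for each $t$. Hence the program consumes, for each $t$, the next letter of one word, and that letter must equal $v[t]$. Every sequence of choices of this kind passes the checks. Since $\sum_i|u_i|=K$, the program accepts exactly the yes-instances. ∎

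We now store all counters in just two pools. Different counters use different ranks, so tests can separate them whenever needed.

**Lemma 6.** *From a Shuffle Product instance, one can compute in logarithmic space an equivalent Pool Program instance with $w=2\ell+6$.*

*Proof.* We simulate the program of Lemma 5, with its counters renamed $x_1,\dots,x_k$.

*Tokens.* For $i\in[k]$, *level* $i$ consists of $K$ tokens of rank $2i-2$ and $K$ tokens of rank $2i-1$. Level $k+1$ consists of $6K$ *jokers* of rank $w=2k$.

A partition $(A,\bar A)$ of the tokens is *balanced* if each part contains half of every level. It represents the values
$$x_i=\text{the number of tokens of rank }2i-1\text{ in }A.$$
The part $\bar A$ then contains $K-x_i$ tokens of that rank.

Between the routines below, the two parts occupy adjacent pools. We renumber the pools cyclically so that the *front* part is in pool $0$ and the other part is in pool $4$.

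*Basic operations.* We use three operations, omitting any test of an empty pool.

- To *flush* pool $a$, move all its tokens to pool $a+1$.
- Suppose that pool $a$ is known to contain exactly $c$ tokens of rank below $\theta$. Then $\mathrm{move}(a,c)$ followed by $\mathrm{test}(a,\theta)$ sends exactly these tokens.
- Suppose that pool $a+1$ is empty. Then $\mathrm{move}(a,c)$ followed by $\mathrm{test}(a+1,\theta)$ sends $c$ freely chosen tokens of rank at least $\theta$. It fails if there are fewer than $c$ such tokens.

*Dealing a level.* Let $A$ be in front, and suppose that we know how many tokens of each level lie in each part. Write $A_i$ and $\bar A_i$ for the level-$i$ tokens of the two parts. The routine $\mathrm{deal}(i)$ is as follows.

1. Send the tokens of level above $i$ from pool $0$ to pool $1$, and then those of level below $i$. Flush pools $1,2,0,1$ in this order. Now pool $3$ holds $A\setminus A_i$, pool $2$ holds $A_i$, and pools $0$ and $1$ are empty.
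2. Send the tokens of level at most $i$ from pool $4$ to pool $0$. Send those of level $i$ on to pool $1$. Flush pools $4$ and $1$. Now pool $0$ holds $\bar A\setminus\bar A_i$, and pool $2$ holds all of level $i$.
3. Move half of pool $2$ to pool $3$. Flush pools $0,1$ in this order.

At the end, the new $A$ is in pool $3$ and the new $\bar A$ is in pool $2$, so $A$ is again in front. Level $i$ has been split into two freely chosen halves, and every other token is in the same part as before.

The pool program starts with $A=X$ and $\bar A=\emptyset$, and deals each of the $k+1$ levels. This produces a balanced partition that represents freely chosen initial values. A guess of $x_i$ is then simulated by $\mathrm{deal}(i)$.

*Testing an inequality.* Let the partition be balanced, with either part in front. Let $y_i$ be the number of tokens of rank $2i-1$ in the front part. For $I\subseteq[k]$ with $|I|\le3$, and for $b\in[0,|I|K]$, the routine $\mathrm{sweep}(I,b)$ is as follows.

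1. Send $|I|K-b$ jokers from pool $0$ to pool $1$. The front part has $3K$ jokers, so this is possible.
2. For each $i\in I$, in increasing order:
   - send all remaining tokens of level at most $i$ from pool $0$ to pool $1$;
   - send $K$ tokens of rank at least $2i-1$ from pool $1$ to pool $2$;
   - flush pool $2$.
3. Flush pools $0,1,2$ in this order.

When $i$ is handled, the tokens of rank at least $2i-1$ in pool $1$ are the $y_i$ tokens of that rank and the unused jokers. This step therefore uses at least $K-y_i$ jokers, and that many suffice. Used jokers stay in pool $3$ for the rest of the sweep. Hence the sweep can be passed exactly when
$$\sum_{i\in I}(K-y_i)\le|I|K-b,\qquad\text{that is,}\qquad\sum_{i\in I}y_i\ge b.$$
Afterwards the front part is reunited, unchanged, in pool $3$. The other part is still in pool $4$ and is now in front.

To check $\sum_{i\in I}x_i=b$, run $\mathrm{sweep}(I,b)$ with $A$ in front, and then $\mathrm{sweep}(I,|I|K-b)$ with $\bar A$ in front. The first tests $\sum_{i\in I}x_i\ge b$ and the second tests $\sum_{i\in I}x_i\le b$. Afterwards $A$ is in front again.

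There are $(2k+6)K$ tokens, and each routine has $O(1)$ instructions. Their arguments can be computed in logarithmic space. ∎

To turn pools into schedules, we visit them in cyclic order. Let the program have $H$ instructions. For $h\in[0,H]$ and $b\in[0,4]$, *step* $t=5h+b$ visits pool $b$ in *round* $h$. Instruction $h$ is carried out when its pool is visited in round $h$. Round $0$ has no instruction.

In an execution, let $M_t$ be the set of tokens that leave the visited pool in step $t$, and let $S_t$ be the set of tokens that stay. The numbers $c_t=|M_t|$ and $n_t=|S_t|$ depend only on the program. Let $\theta_t$ be the threshold tested in step $t$, or $0$ if there is no test. For $t<0$, put $S_t=\emptyset$ and $n_t=0$.

**Lemma 7.** *In every execution and every step $t$, the sets $S_{t-4},\dots,S_t,M_t$ partition $X$. Conversely, sets $S_t\subseteq X$ with $|S_t|=n_t$ arise from an execution whenever any five consecutive ones are pairwise disjoint.*

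*Proof.* A pool visited in step $u$ receives no tokens before step $u+4$. Just before step $t$, the four pools not being visited therefore hold $S_{t-1},\dots,S_{t-4}$, and the visited pool holds all other tokens. Any $n_t$ of these may stay, and the rest form $M_t$. Both claims follow by induction on $t$. ∎

### 5.3. Related machines with identical jobs

Tokens become machines, with higher ranks slightly faster. A job takes about $6N$ time, and the five pools start their jobs at least $N$ apart. This leaves one spare gap of length $N$ in the cycle. To test a pool, we move its release times gradually across this gap, at a rate that only sufficiently fast machines can follow.

**Construction 2.** Fix an integer $\kappa\ge2$ and let $N=\kappa^{w+1}$. All jobs have size $1$. For each token of rank $\rho$, create a machine on which a job takes $6N-\kappa^\rho$ time. Every duration lies between $6N-N/\kappa$ and $6N$.

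Replace each instruction $\mathrm{test}(a,\theta)$ by a *block* of $L+6$ copies of itself, where $L=N/\kappa^\theta$. This does not affect acceptance. Rounds and steps now refer to the longer program.

Each round $h$ has five *offsets* $e_{h,0},\dots,e_{h,4}$. In round $0$ they are zero, and a round with a move leaves them unchanged. A block for $\mathrm{test}(a,\theta)$ starts from five equal offsets, say $e$, and changes one offset per round.

1. In $5-a$ rounds, raise the offsets of pools $4,3,\dots,a$ to $e+N$, in this order.
2. In each of the next $L$ rounds, lower the offset of pool $a$ by $\kappa^\theta$. It ends at $e$.
3. In $a+1$ rounds, raise the offsets of pools $a,a-1,\dots,0$ to $e+N$, in this order.

After the block, the offsets are equal again. For step $t=5h+b$, release $n_t$ jobs at time
$$R_t=6Nh+Nb+e_{h,b}.$$

**Lemma 8.** *If the pool program has an accepting execution, then the optimum of Construction 2 is at most $6N$. Otherwise it is at least $(7-2/\kappa)N$.*

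*Proof.* In every round,
$$e_{h,0}\le\dots\le e_{h,4}\le e_{h,0}+N.$$
Consecutive rounds differ in at most one offset. Hence we also have $e_{h+1,b-1}\le e_{h,b}$ for $b\ge1$, and $e_{h,4}\le e_{h+1,0}+N$. It follows that $R_t$ is increasing and that
$$R_{t+4}-R_t\le5N. \tag{1}$$
Indeed, for $t=5h+b$ the left side is $4N+e_{h,4}-e_{h,0}$ if $b=0$, and $5N+e_{h+1,b-1}-e_{h,b}$ otherwise.

Given an accepting execution, let the machines of $S_t$ start the jobs of step $t$ at time $R_t$. By Lemma 7, none of them is needed again before $R_{t+5}$. We have $R_{t+5}-R_t\ge6N$ unless the offset of this pool is being lowered. In that case the difference is $6N-\kappa^\theta$, and step $t$ tests the pool with threshold $\theta$. Every machine of $S_t$ then needs at most $6N-\kappa^\theta$ time. The schedule is thus feasible, and $F_{\max}\le6N$.

Conversely, consider a schedule with $F_{\max}<(7-2/\kappa)N$. Suppose that two jobs from steps at most four apart share a machine. Then (1) and Observation 1 give
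$$F_{\max}\ge2(6N-N/\kappa)-5N=(7-2/\kappa)N,$$
a contradiction. So the sets $S_t$ of machines used by the steps have size $n_t$, and any five consecutive ones are disjoint. By Lemma 7, they come from an execution.

Suppose that this execution fails a block for $\mathrm{test}(a,\theta)$. The pools do not change during the block, so some machine of rank $\rho<\theta$ stays in pool $a$ throughout it. This machine processes a job in the last round of part 1 and in each round of part 2. The release times of these $L+1$ jobs span $6NL-N$.

Since $L\kappa^\rho\le N/\kappa$ and $\kappa^\rho\le N/\kappa$, their total duration is
$$(L+1)(6N-\kappa^\rho)\ge6NL+6N-2N/\kappa.$$
Observation 1 again gives $F_{\max}\ge(7-2/\kappa)N$, a contradiction. Hence the execution is accepting. ∎

**Theorem 9.** *For every $\varepsilon\in(0,1/6)$, approximating $Q|r_j,p_j=1|F_{\max}$ within $7/6-\varepsilon$ is XNLP-hard parameterized by the number $\tau$ of distinct speeds. This holds even if any two speeds differ by a factor of at most $1+\varepsilon$. No polynomial-time algorithm achieves this ratio unless FPT = W[1]. Under ETH, no $f(\tau)n^{o(\tau)}$-time algorithm achieves it.*

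*Proof.* Apply Lemma 6, and then Construction 2 with $\kappa=\lceil1/\varepsilon\rceil$. By Lemma 8, the gap is $7/6-1/(3\kappa)>7/6-\varepsilon$. The speeds differ by a factor of at most $1+1/(6\kappa-1)$, and $\tau\le w+1=2\ell+7$.

The instance has size $\kappa^{O(\ell)}K^{O(1)}$ and can be generated in $O(\ell\log\kappa+\log K)$ space. This is a pl-reduction, so XNLP-hardness follows from Proposition 4.

A polynomial-time approximation would make Shuffle Product fixed-parameter tractable. An $f(\tau)n^{o(\tau)}$-time approximation would solve it in time $f'(\ell)K^{o(\ell)}$ for a computable $f'$. ∎

The size of Construction 2 is exponential in $w$, so it does not establish NP-hardness of this gap.

### 5.4. Identical machines with two processing times

On identical machines, we encode the rank of a token by a small delay that its machine can never recover.

**Construction 3.** Given a pool program, let $G=2w+1$ and $\Delta=5G+w$. There are $m$ machines. A *long* job has length $5G$ and a *short* job has length $G$.

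- For step $0$, create one long job for each token. If the token has rank $\rho$, its job is released at time $w-\rho$.
- For each step $t\ge5$, create $n_t$ long jobs released at time $tG-\theta_t$, and $c_t$ short jobs released at time $(t-4)G$.

Steps $1,\dots,4$ visit empty pools and have no jobs.

**Lemma 10.** *The pool program has an accepting execution if and only if Construction 3 has a schedule with $F_{\max}\le\Delta$.*

*Proof.* The bound $\Delta$ is equivalent to the following latest start times:

- $2w-\rho$ for the step-$0$ job of a token of rank $\rho$;
- $tG+w-\theta_t$ for a long job of step $t\ge5$;
- $tG+w$ for a short job of step $t$.

Take an accepting execution and identify machines with tokens. A machine of rank $\rho$ starts a job of step $t$ at time $tG+w-\rho$. This is a long job if the machine is in $S_t$, and a short job if it is in $M_t$. In step $0$, each machine takes its own job.

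The machine is next needed in step $t+5$ after a long job, and in step $t+1$ after a short job. So its jobs do not overlap. Release times are respected. The latest start times are met because $\rho\ge\theta_t$ for all machines in $S_t$.

Conversely, take a schedule with $F_{\max}\le\Delta$. By Observation 1, we may assume that start times are integers. Let *slot* $t$ be the time interval from $tG$ up to, but excluding, $(t+1)G$.

We show by induction on $t$ that every job of step $t$ starts in slot $t$. The latest start times exclude all later slots. Consider a slot $u<t$. By the induction hypothesis, its last time unit is occupied by the long jobs of steps $u-4,\dots,u$ and the short jobs of step $u$. By Lemma 7, there are
$$n_{u-4}+\dots+n_u+c_u=m$$
of them. Any further job that started in slot $u$ would also run during this unit, because its length is at least $G$. This is impossible, which completes the induction.

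Let $S_t$ and $M_t$ be the sets of machines that run the long and the short jobs of step $t$. Looking at the last unit of slot $t$ shows that $S_{t-4},\dots,S_t,M_t$ partition the machines. Identify each machine with the token whose step-$0$ job it runs. By Lemma 7, the sets describe an execution.

Call the start time minus $tG$ the *delay* of a job of step $t$. On each machine, a long job of step $t$ is followed by a job of step $t+5$, and a short job by a job of step $t+1$, as long as those steps exist. Hence delays never decrease along a machine.

A machine of rank $\rho$ begins with delay at least $w-\rho$. If it belongs to $S_t$ for some $t\ge5$, its delay there is at most $w-\theta_t$. Thus $\rho\ge\theta_t$, and the execution is accepting. ∎

Lemma 6 followed by Construction 3 runs in logarithmic space and produces polynomially bounded numbers. It has $\Delta=11w+5=O(\ell)$. Together with Proposition 4, this gives:

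**Theorem 11.** *Deciding $P|r_j,p_j\in\{p,5p\}|F_{\max}\le\Delta$, with integer data and $p$ part of the input, is strongly NP-hard and XNLP-hard parameterized by $\Delta$. Under ETH, it has no $f(\Delta)n^{o(\Delta)}$-time algorithm.*

**Corollary 12.** *Even with two processing times, $P|r_j|F_{\max}$ has no efficient PTAS unless FPT = W[1]. Under ETH, it has no approximation scheme with running time $f(1/\varepsilon)n^{o(1/\varepsilon)}$.*

*Proof.* The optimum is an integer by Observation 1. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(\Delta+1)$ therefore decides whether it is at most $\Delta$. ∎

## 6. Algorithmic results

Two simple dynamic programs match the exponents in Theorems 9 and 11 up to constant factors.

### 6.1. Identical machines parameterized by $\Delta$

**Theorem 13.** *For integer data, $P|r_j|F_{\max}\le\Delta$ can be decided in $n^{O(\Delta)}$ time and belongs to XNLP parameterized by $\Delta$. Hence it is XNLP-complete, already with two processing times.*

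*Proof.* Assume that $m\le n$, and assign the jobs in release order, as Observation 1 permits. The *backlog* of a machine is its unfinished work at the current release time. The state records, for each $d\in[0,\Delta]$, how many machines have backlog $d$.

To assign job $j$, choose a backlog $d$ that is present and satisfies $d+p_j\le\Delta$. Replace one occurrence of $d$ by $d+p_j$. Before the next job, reduce every backlog by $\min(\Delta,r_{j+1}-r_j)$, stopping at zero. The instance is feasible exactly when all jobs can be assigned in this way.

There are at most $(n+1)^{\Delta+1}$ states, which gives the running time. A nondeterministic algorithm stores just one state, using $O(\Delta\log n)$ bits. It can compare and subtract binary release times in logarithmic space. This proves membership in XNLP, and hardness is Theorem 11. ∎

### 6.2. An approximation scheme for identical jobs and few speeds

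**Theorem 14.** *For $\varepsilon\in(0,1]$, the problem $Q|r_j,p_j=1|F_{\max}$ with $\tau$ distinct speeds can be approximated within $1+\varepsilon$ in $n^{O(\tau/\varepsilon)}$ time.*

*Proof.* Let $\nu=\lceil1/\varepsilon\rceil$. Group the machines into classes by speed, keeping at most $n$ machines per class. We first describe a schedule for a given assignment of jobs to classes.

Consider a class of $\mu$ machines on which a job takes time $D$, and number its jobs in release order. Let $\hat r_j$ be $r_j$ rounded up to a multiple of $D/\nu$. Assign the jobs to the machines cyclically, with start times
$$\sigma_j=\max(\hat r_j,\ \sigma_{j-\mu}+D),$$
where the second term is omitted for $j\le\mu$. This schedule is feasible, and its start times are nondecreasing. Moreover, $\sigma_j=\hat r_{j-c\mu}+cD$ for some integer $c\ge0$.

Suppose that the assignment to classes comes from an optimal schedule, of value $F^*$. That schedule puts at least $c+1$ of the jobs $j-c\mu,\dots,j$ on one machine. By Observation 1,
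$$F^*\ge(c+1)D-(r_j-r_{j-c\mu}).$$
Also $D\le F^*$, because the class is used. Hence $\sigma_j+D-r_j\le F^*+D/\nu\le(1+\varepsilon)F^*$.

It remains to optimize over all assignments to classes. After the $j$-th job of a class, its future start times depend on the past only through the multiset
$$Z=\{\max(\sigma_j,\ \sigma_i+D): j-\mu<i\le j\},$$
where terms with $i\le0$ equal $\sigma_j$. Initially $Z$ consists of zeros. The next job starts at the larger of its rounded release time and $\min Z$. We then replace a least element of $Z$ by its completion time, and raise every element below its start time to that start time.

The elements of $Z$ lie among the $\nu+1$ multiples of $D/\nu$ from $\sigma_j$ to $\sigma_j+D$, and $\sigma_j$ has at most $n^2$ possible values. So each class has $n^{O(\nu)}$ states, and all classes together have $n^{O(\tau\nu)}$ states. We process the jobs in release order and try every class for each job. For each resulting state, we keep an assignment with the least maximum flow time so far. ∎

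## 7. Consequences for designing RPA scheduling algorithms

*Almost equal robots cannot be treated as equal.* One uniform queue on identical robots can be scheduled optimally in polynomial time. By Theorem 9, an arbitrarily small spread of speeds already rules out a PTAS, unless FPT = W[1]. For such a queue, it is the number of distinct speeds that should be kept small (Theorem 14).

*Few queues and one SLA do not suffice.* Theorem 11 needs only two uniform queues with a common SLA. It also shows that computing the least number of robot licenses that meets this SLA is NP-hard. A coarse time unit does help, since it keeps $\Delta$ small in Theorem 13.

*Spare capacity matters.* Construction 1 loads the machines fully. If every machine is made faster by a factor of $1+1/\kappa$, each job takes at most one time unit, and flow time at most $1$ is attainable whatever the numbers $a_i$ are. Theorem 3 therefore does not apply to algorithms that are given a fixed amount of extra speed.

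## 8. Conclusion

The approximation schemes for the makespan do not extend to maximum flow time. On related machines there is no PTAS unless P = NP. On identical machines there is no efficient PTAS unless FPT = W[1]. Both statements hold for two uniform queues that share one SLA.

Three questions are not settled here.

1. What is the best polynomial-time ratio on related machines? Unless P = NP, it lies between $3/2$ and $13.5$.
2. Is there a PTAS on identical machines? Corollary 12 restricts its running time but does not exclude it.
3. For identical jobs on related machines, is some constant approximation gap NP-hard?
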